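\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\pt}{\mathrm{end}}
\newcommand{\eps}{\varepsilon}

\title{Online $\ell_1$-Multicalibration Beyond $T^{-1/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

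\begin{document}
\maketitle

\begin{abstract}
We consider online $\ell_1$-multicalibration over $T$ adversarial rounds. Ghuge, Muthukumar and Singla obtained error $\widetilde O(T^{-1/3})$ for a finite class $\calH$ of bounded real-valued groups, and this rate is now known to be optimal when $\calH$ may grow with $T$. We show that it is not optimal for any fixed finite class. Our algorithm has expected error
\[
O\Big(T^{-1/3-\gamma_d}+\sqrt{\log|\calH|/T}\Big),\qquad \gamma_d=\frac{1}{9d+O(\log 2d)},
\]
and takes $\widetilde O(|\calH|)$ time per round. One can always take $d=|\calH|$. One can also take $d$ to be the dimension of the span of $\calH$ or, for Lipschitz groups, the dimension of the context space. Worst-case rates below $T^{-1/3}$ were previously available only for classes that split the contexts into few parts, such as small families of binary groups. We prove a lower bound for Lipschitz groups which shows that the gain $\gamma_d\sim 1/(9d)$ is asymptotically optimal, including the constant~$9$.

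The algorithm rounds its forecasts so that rounding errors cancel among similar contexts, while all contexts share one small set of forecast values. The same method beats $T^{-1/3}$ for linear functions, for polynomials, and for Lipschitz convex functions in up to five dimensions. It also has an oracle-efficient version, which controls swap multicalibration.
\end{abstract}

\section{Introduction}

A probability forecast is useful to a decision maker when it can be taken at face value. \emph{Calibration} \citep{dawid1982} makes this precise: over the rounds on which the forecast is $p$, the outcomes should average to about $p$. \citet{foster1998} showed that this is achievable against an adversary, and the classical rate in the $\ell_1$ metric is $O(T^{-1/3})$. \citet{dagan2025} proved that this rate can be improved by a polynomial factor, by using later forecasts to cancel the errors of earlier ones.

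\emph{Multicalibration} \citep{hebert2018} asks for calibration after the rounds are reweighted by any function $h$ of the context from a class $\calH$. Indicator functions model subpopulations. Real-valued functions are needed when $\calH$ is a class of regression models, as in applications to omniprediction \citep{gopalan2022,garg2024}. The main theorem of \citet{ghuge2025} gives online $\ell_1$-multicalibration error $O(T^{-1/3}\sqrt{\log(T|\calH|)})$ for every finite class of bounded real-valued functions. This rate also follows from \citet{noarov2025}.

\citet{collina2026a} proved a lower bound of $\widetilde\Omega(T^{-1/3})$, using a class of $O(\log^3T)$ groups that changes with the horizon. They also observed that a constant number of \emph{binary} groups can be handled by calibrating separately on each region of their Venn diagram. This observation does not apply to real-valued groups. To our knowledge, no rate $o(T^{-1/3})$ was known even for the two groups $h(x)=1$ and $h(x)=x$ on $[0,1]$. This leads to the following question.

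\begin{quote}
\emph{Can the rate $T^{-1/3}$ be beaten, efficiently, for every fixed finite class of real-valued groups? If so, by how much?}
\end{quote}

We answer the first part affirmatively. For the second part, we measure a class by a dimension parameter $d\le|\calH|$, and we determine the best possible gain in the exponent up to a factor that tends to $1$ as $d$ grows.

\subsection{Online Multicalibration}

We use the model and notation of \citet{ghuge2025}. Let $\calH$ be a class of functions from a context space $\calX$ to $[-B,B]$. The horizon $T$ is known. Round $t\in[T]$ has three steps.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Knowing the past, the adversary fixes a context $\x_t\in\calX$ and a label $y_t\in[0,1]$.
\item The learner sees $\x_t$ and draws a forecast $p_t\in[0,1]$ using fresh randomness.
\item The label $y_t$ is revealed.
\end{enumerate}

\begin{definition}[$\ell_1$-Multicalibration Error]
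For a transcript $\pi_T=(\x_t,y_t,p_t)_{t\le T}$, let
\[
K(\pi_T,h):=\frac1T\sum_{p}\Big|\sum_{t:\,p_t=p}h(\x_t)(y_t-p)\Big|
\qquad\text{and}\qquad
K(\pi_T,\calH):=\sup_{h\in\calH}K(\pi_T,h).
\]
The swap error $K^{\mathrm{swap}}(\pi_T,\calH)\ge K(\pi_T,\calH)$ is obtained by taking the supremum over $h$ inside the sum over $p$.
\end{definition}

Our algorithms forecast on a uniform grid. Our lower bound allows arbitrary real forecasts. The rates depend on how many contexts the class can tell apart at a given accuracy.

\begin{definition}[Context Dimension]
For an integer $r\ge1$, an \emph{$r$-partition} for $\calH$ is a partition of $\calX$ into finitely many \emph{types} such that $|h(\x)-h(\x')|\le 2B/r$ for all $h\in\calH$ and all $\x,\x'$ of the same type. We say that $\calH$ has \emph{context dimension} $d\ge1$ at \emph{scale} $A\ge1$ if, for every $r$, it has an $r$-partition with at most $(Ar)^d$ types.
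\end{definition}

We do not require $d$ to be minimal. There are three basic examples.
\begin{itemize}\setlength{\itemsep}{0pt}
\item \emph{Every finite class} has $d=|\calH|$ and $A=1$: cut the range of each $h$ into $r$ equal intervals.
\item If $\calH$ spans a space of dimension $d$, we can take $A=3$. Indeed, the evaluation functionals $h\mapsto h(\x)$ lie in the ball of radius $B$ for the norm $\|\varphi\|=\sup_{h\in\calH}|\varphi(h)|$ on the dual space. This ball is covered by $(1+2r)^d$ balls of radius $B/r$.
\item If $\calX=[0,1]^d$ and each $h$ is $2AB$-Lipschitz for an integer $A$, we can use cubes of side $1/(Ar)$. Lipschitz constants always refer to the $\ell_\infty$ norm.
\end{itemize}

\subsection{Our Results}

Throughout the paper, let
\[
\gamma_d:=\frac{1}{9\,(d+20\ln d+76)} .
\]
Our main result improves the exponent in the theorem of \citet{ghuge2025}. Running times count operations on real numbers and evaluations of groups.

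\begin{theorem}\label{thm:main}
Let $\calH$ be a finite class with context dimension $d$ at scale $A$. There is an algorithm with
\[
\E[K(\pi_T,\calH)]\;\le\;26\,BA^{1/3}\,T^{-1/3-\gamma_d}+B\sqrt{2\ln|\calH|/T}.
\]
Each round takes $O((|\calH|+\log T)\log T)$ time, in addition to finding the type of $\x_t$. In particular, the bound holds for every finite class with $d=|\calH|$ and $A=1$, and then finding the type takes $O(|\calH|)$ time.
\end{theorem}

Up to an absolute constant, this last case is never worse than the earlier bound, and it is polynomially better for every fixed $\calH$. Our second result shows that the dependence on $d$ is asymptotically correct.

\begin{theorem}\label{thm:lower}
For all integers $d\ge1$ and $T\ge2$, there are a class $\calH$ of $O_d(T^2)$ functions $[0,1]^d\to[-1,1]$, each $1$-Lipschitz, and an oblivious adversary, such that every learner has
\[
\E[K(\pi_T,\calH)]\;\ge\;\Omega_d\Big(\frac{T^{-1/3-\bar\gamma_d}}{\log T}\Big),
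\qquad\text{where }\ \bar\gamma_d:=\frac{d+6}{9d^2+6d}.
\]
\end{theorem}

Together, the two theorems place the optimal exponent for $O_d(T^2)$ Lipschitz groups on $[0,1]^d$ within $O(d^{-2}\log d)$ of $\frac13+\frac1{9d}$ as $d\to\infty$.

Next we turn to infinite classes. Let $\calH_\beta\subseteq\calH$ be a smallest $\beta$-cover of $\calH$ in the supremum norm.

\begin{theorem}\label{thm:infinite}
Let $\calH$ have finite covers and context dimension $d$ at scale $A$. For every $\beta\in(0,B]$, there is an algorithm with
\[
\E[K(\pi_T,\calH)]\;\le\;O\Big(BA^{1/3}T^{-1/3-\gamma_d}+\beta+\frac1{\sqrt T}\int_{\beta/4}^{B}\sqrt{\ln|\calH_u|}\,du\Big).
\]
\end{theorem}

Section~\ref{sec:infinite} applies our bounds to the examples of \citet{ghuge2025}. It also shows that every fixed class with $\ln|\calH_u|=o(u^{-3})$ admits error $o(T^{-1/3})$. We record the linear case here.

\begin{corollary}\label{cor:linear}
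For $\calX=[0,1]^d$ and $\calH=\{\x\mapsto\langle h,\x\rangle:\|h\|_1\le B\}$, there is an algorithm that takes $O((d+\log T)\log T)$ time per round and has
$\E[K(\pi_T,\calH)]\le 26BT^{-1/3-\gamma_d}+B\sqrt{2\ln d/T}$.
\end{corollary}

We can also avoid enumerating $\calH$, given an online agnostic learner (Definition~\ref{def:oal}). This is the oracle model of \citet{hu2025}, who obtained the rate $\widetilde O(T^{-1/3})$. It is stronger than the offline oracle in the oracle-efficient theorem of \citet{ghuge2025}.

\begin{theorem}\label{thm:oracle}
Let $\calH$ have context dimension $d$ at scale $A$, and an online agnostic learner with constant $C\ge1$. There is an algorithm with
\[
\E[K^{\mathrm{swap}}(\pi_T,\calH)]\le O\big(CBA^{1/3}T^{-1/3-\gamma_d}\big).
\]
In each round it finds the type of $\x_t$, makes $O(\log T)$ calls to copies of the learner, and uses $O(\log^2T)$ further time.
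\end{theorem}

\paragraph{Comparison to separate calibration.}
Suppose the vector $(h(\x))_{h\in\calH}$ takes only $N$ values. Following \citet{collina2026a}, one can run a separate calibration algorithm for each value. With the forecaster of \citet{noarov2026}, the error is $(N/T)^{129/329}T^{o(1)}$. For a constant number of binary groups this is better than Theorem~\ref{thm:main}. However, it beats $T^{-1/3}$ only for $N$ up to about $T^{0.15}$. Our method works for $N$ almost as large as $T^{1/3}$.

\begin{corollary}\label{cor:atoms}
Fix $\eta\in(0,1/3)$. If $\calH$ is finite and $(h(\x))_{h\in\calH}$ takes at most $T^{1/3-\eta}$ values, there is an algorithm with
\[
\E[K(\pi_T,\calH)]\le O_\eta\big(BT^{-1/3-\Omega(\eta/\log(1/\eta))}\big)+B\sqrt{2\ln|\calH|/T}.
\]
\end{corollary}

This covers any $(\frac13-\eta)\log_2T$ binary groups. The threshold $T^{1/3}$ is sharp, because the $\widetilde\Omega(T^{-1/3})$ instance of \citet{collina2026a} has $\Theta(T^{1/3})$ contexts.

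\subsection{Our Techniques}

With $m$ forecast values, the usual analysis pays $1/m$ for discretization and $\sqrt{m/T}$ for regret. We reduce the first cost to $1/(mr)$ while still using only $O(m)$ values. Balancing the two costs then gives error $(rT)^{-1/3}$, and we can afford $r\approx T^{1/(3d)}$.

\medskip\noindent{\bf Reduction to Rounding.}
The learner draws a \emph{proposal} $e_t$ from a fine grid and rounds it to a forecast $p_t$. We control the residual $y_t-e_t$ as in \citet{ghuge2025}, with regret that depends only on the number of forecast values actually used. The remaining residual $e_t-p_t$ does not involve the labels, so controlling it is a deterministic problem. \citet{zhang2026} used this kind of decomposition for calibration without groups.

\medskip\noindent{\bf Improved Rates.}
\citet{dagan2025} cancel a rounding error at a value $p$ by later sending to $p$ a round that lies on its other side. With real-valued groups the two rounds carry different weights $h(\x)$, so their errors need not cancel. We therefore cancel only within a type of an $r$-partition. Two properties make this affordable. First, the average of $|e_t-p_t|$ is $O(1/m)$, so the variation of $h$ within types costs only $O(1/(mr))$. Discretizing the groups themselves would cost $O(1/r)$. Second, all types share the same $O(m)$ forecast values, so the regret does not grow with the number of types.

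Within each type, the direction of rounding comes from a strategy for a sign preservation game. With $m^{1-o(1)}$ types, each game is very short compared to its board. We give a strategy that still saves a polynomial factor in this regime (Lemma~\ref{lem:label}). This is what yields the constant $9$ and the threshold in Corollary~\ref{cor:atoms}.

\medskip\noindent{\bf Lower Bound.}
Rescaling the groups of \citet{collina2026a} until they are Lipschitz only shows that the gain is at most $1/(3d)$. To reach $1/(9d)$, we place the contexts at two spatial scales. Groups at the fine scale have small amplitude and keep the forecasts near the label means. Groups at the coarse scale have much larger amplitude and detect the label noise. We use enough coarse regions that the learner cannot cancel the noise in most of them.

\section{Further Related Work}

\noindent{\bf Calibration.}
\citet{qiao2021} introduced the sign preservation game to prove lower bounds. \citet{dagan2025} turned a variant of it into an upper bound, through bias placement and removal and a recursive strategy that trades one sign against the other. \citet{dai2026} simplified the strategy to two phases and obtained an explicit exponent. Their forecaster keeps a bias record at each cell endpoint and can fall back to a fixed grid. Our rounding rule and labeling strategy adapt these ideas. \citet{zhang2026} gave a polynomial-time forecaster that beats $T^{-1/3}$, and \citet{chen2026} improved the upper and lower bounds. \citet{noarov2026} characterized the optimal exponent and attained it efficiently. These works do not involve groups.

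\medskip\noindent{\bf Multicalibration.}
Earlier online algorithms include those of \citet{gupta2022} and \citet{garg2024}. \citet{luo2025} obtained swap error $\widetilde O(T^{-1/3})$ for linear functions. \citet{huang2026} obtained faster rates on benign sequences, with worst-case rate $\widetilde O(T^{-1/3})$. It matters for our results that groups depend on the context alone. If they may also depend on the forecast, three groups already force error $\Omega(T^{-1/3})$ \citep{collina2026a}.

\medskip\noindent{\bf Reductions to Online Learning.}
\citet{abernethy2011} reduced calibration to online linear optimization through a halfspace oracle. \citet{ghuge2025} extended this to groups through online linear-product optimization ($\mathtt{OLPO}$). Other reductions from multicalibration to online learning are due to \citet{garg2024}, \citet{hu2025} and \citet{farina2026}.

\section{Reducing Multicalibration to Online Rounding}\label{sec:reduction}

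This section splits multicalibration into two deterministic online problems. Fix an integer $M\ge1$ and the grid $\calP=\{0,1/M,\dots,1\}$.

\subsection{Online Rounding and Auditing}

A \emph{rounding rule} receives a pair $(\x_t,e_t)\in\calX\times\calP$ in round $t$ and outputs $p_t=\phi_t(e_t)$. The map $\phi_t:\calP\to\calP$ is determined by $\x_t$ and the earlier inputs. We measure the rule by
\[
V_T:=|\{p_1,\dots,p_T\}|
\qquad\text{and}\qquad
\Bias_T:=\sum_{p}\sup_{h\in\calH}\Big|\sum_{t:\,p_t=p}h(\x_t)(e_t-p)\Big|.
\]

An \emph{auditor} with range $G$ sees $\x_t$ and chooses a function $g_t:\calP\to[-G,G]$, determined by $\x_t$ and its earlier inputs. It then receives $p_t\in\calP$ and $z_t\in[-1,1]$. Its regret is
\[
R_T:=\sup_{h\in\calH}\sum_p\Big|\sum_{t:\,p_t=p}h(\x_t)z_t\Big|-\sum_{t=1}^Tg_t(p_t)z_t .
\]
This is $\mathtt{OLPO}$ with improper plays and with reward vectors supported on one coordinate. We define $R_T^{\mathrm{swap}}$ by moving the supremum inside the sum over $p$.

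\begin{theorem}\label{thm:reduction}
Given a rounding rule and an auditor with range $G$, Algorithm~\ref{alg:reduction} satisfies
\[
\E[K(\pi_T,\calH)]\le\frac GM+\frac{\E[R_T]}{T}+\frac{\E[\Bias_T]}{T}.
\]
The same bound holds for $K^{\mathrm{swap}}$ with $R_T^{\mathrm{swap}}$. Each round evaluates $\phi_t$ and $g_t$ at $O(\log 2M)$ points.
\end{theorem}

\subsection{The Reduction}

We need the halfspace oracle of \citet{abernethy2011}. Its short proof is recalled in Appendix~\ref{app:halfspace}.

\begin{lemma}\label{lem:halfspace}
For every $f:\calP\to[-G,G]$, one can find with $O(\log 2M)$ evaluations of $f$ a distribution $\mathcal O(f)$ on $\calP$ such that $\E_{e\sim\mathcal O(f)}[f(e)(y-e)]\le G/M$ for all $y\in[0,1]$.
\end{lemma}

We apply the oracle to the composition of the auditor's function with the rounding map.

\begin{algorithm}[H]
\caption{\textsc{Multicalibration by Rounding}}\label{alg:reduction}
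\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State observe $\x_t$, which determines $\phi_t$ and $g_t$
\State draw $e_t\sim\mathcal O(g_t\circ\phi_t)$ and forecast $p_t=\phi_t(e_t)$
\State observe $y_t$ and set $z_t=y_t-e_t$
\State update the rounding rule with $(\x_t,e_t)$ and the auditor with $(p_t,z_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Reduction Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Write $y_t-p_t=z_t+(e_t-p_t)$. By the triangle inequality, every realization satisfies
\[
T\,K(\pi_T,\calH)\le\sum_{t=1}^Tg_t(p_t)z_t+R_T+\Bias_T ,
\]
and likewise for the swap versions. Condition on everything before the draw of $e_t$. This fixes $y_t$, $g_t$ and $\phi_t$. By Lemma~\ref{lem:halfspace}, the conditional mean of $g_t(p_t)z_t=g_t(\phi_t(e_t))(y_t-e_t)$ is at most $G/M$. Summing over $t$ proves the bound.
\end{proof}

\section{Improved Online Multicalibration}

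We analyze a labeling game in Section~\ref{sec:label} and build a rounding rule from it in Section~\ref{sec:round}. We then supply auditors for finite classes in Section~\ref{sec:finite} and for infinite classes in Section~\ref{sec:infinite}. For a real parameter $q\ge64$, write
\[
\kappa:=1-1/q\qquad\text{and}\qquad a:=3e^{-q/20}<1/8 .
\]

\subsection{A Labeling Game}\label{sec:label}

The following is a variant of the sign preservation game. There are $m$ cells $1,\dots,m$, where $m$ is a power of two, and an integer quota $L\ge1$. An opponent makes moves $c_1,c_2,\ldots\in[m]$, with repetitions allowed. After each move the labeler gives it a label $+$, $-$ or $0$. The label $0$ is allowed only if the same cell has been played at least $L$ times before.

After $t$ moves, a label $+$ on move $s$ is \emph{alive} if $c_{s'}\ge c_s$ for all $s<s'\le t$. A label $-$ on move $s$ is alive if $c_{s'}\le c_s$ for all $s<s'\le t$. A label $0$ is never alive.

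\begin{lemma}\label{lem:label}
For every $q\ge64$, there is a deterministic labeler such that, for every sequence of moves and every $t$, at most $2(m^aL)^{1/q}\,t^{\kappa}$ labels are alive after $t$ moves. It takes $O(\log 2m)$ time per move.
\end{lemma}

The useful feature of this bound is that $a$ is exponentially small in $q$.

\paragraph{Algorithm.}
We define a strategy $\calS(I,\lambda)$ for each dyadic interval $I$ of cells and each $\lambda>0$. The labeler is $\calS([m],1)$. If $|I|=1$, the strategy labels its first $L$ moves $+$ when $\lambda\ge1$ and $-$ when $\lambda<1$. It labels all its later moves $0$, which respects the quota.

If $|I|\ge2$, the strategy passes each move to a \emph{child} and returns the child's label. A child is a copy of $\calS(I',\mu\lambda)$, where $I'$ is the left or right half of $I$ and $\mu\in\{5/6,1,6/5\}$ is its \emph{tilt}. A child that has received $n$ moves has \emph{plus weight} $\mu n^\kappa$ and \emph{minus weight} $\mu^{-1}n^\kappa$.

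The moves are divided into epochs. Consider an epoch that starts after $\tau$ moves. Let $U^+$ be the total plus weight of the \emph{left} children from earlier epochs. Let $U^-$ be the total minus weight of the \emph{right} children from earlier epochs. The epoch has two stages.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item \emph{Tilted stage.} The first $\tau$ moves of the epoch go to two new children, one for each half. Both have tilt $5/6$ if $U^+\ge U^-$, and both have tilt $6/5$ otherwise.
\item \emph{Neutral stage.} The following moves go to one new child of tilt $1$, for as long as each lies in the same half as the move before it. The first move that does not is the first move of the next epoch. This stage may be empty.
\end{enumerate}
The first epoch has $\tau=0$, and its neutral stage begins with the first move.

\begin{proof}[Proof of Lemma~\ref{lem:label}]
If children are created when first used, a move takes constant time at each level of the recursion. For the main bound, put $\rho=0.95$ and $W_j=L(1+2\rho^q)^j$. We prove by induction on $j$ that if $|I|=2^j$, then after $t$ moves $\calS(I,\lambda)$ has at most
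\begin{equation}\label{eq:induction}
\lambda W_j^{1/q}t^\kappa\ \text{ alive pluses}\qquad\text{and}\qquad\lambda^{-1}W_j^{1/q}t^\kappa\ \text{ alive minuses}.
\end{equation}
This implies the lemma, since $\log_2(1+2\rho^q)\le3\rho^q\le a$. The case $j=0$ holds because $\min\{L,t\}\le L^{1/q}t^\kappa$.

Let $j\ge1$, and consider the epoch that contains move $t$. If $\tau>0$, then moves $\tau$ and $\tau+1$ lie in different halves. So each right move in an earlier epoch is followed by a left move, and each left move in an earlier epoch is followed by a right move. Thus earlier right children contribute no alive pluses, and earlier left children contribute no alive minuses.

Let $Z^+$ be the sum of $U^+$ and the plus weights of all children of the current epoch. Define $Z^-$ from $U^-$ and the minus weights in the same way. A label that is alive for the parent is also alive within the subsequence seen by its child. By induction, the numbers of alive pluses and minuses are therefore at most $\lambda W_{j-1}^{1/q}Z^+$ and $\lambda^{-1}W_{j-1}^{1/q}Z^-$. It remains to prove
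\begin{equation}\label{eq:goal}
\max\{Z^+,Z^-\}\le(1+2\rho^q)^{1/q}\,t^\kappa .
\end{equation}

We do so while maintaining the following invariant at the start of each epoch:
\begin{equation}\label{eq:invariant}
\max\{U^+,U^-\}\le(1+\rho^q)^{1/q}\,\tau^\kappa
\qquad\text{and}\qquad
U^++U^-\le1.3\,\tau^\kappa .
\end{equation}
It is trivial for the first epoch. Put $\omega=2^{1/q}\le1.011$. For nonnegative numbers, H\"older's inequality gives
\begin{equation}\label{eq:holder}
Xn_1^\kappa+Yn_2^\kappa\le(X^q+Y^q)^{1/q}(n_1+n_2)^\kappa .
\end{equation}
In particular $n_1^\kappa+n_2^\kappa\le\omega(n_1+n_2)^\kappa$. Note also that $\tau^\kappa=\frac\omega2(2\tau)^\kappa$. By symmetry, assume $U^+\ge U^-$. Then $U^-\le0.65\,\tau^\kappa$ and the tilt is $5/6$.

\emph{Tilted stage.} Here $t=\tau+n$ with $n\le\tau$. By \eqref{eq:holder} and $\frac56\omega\le\rho$,
\[
Z^+\le(1+\rho^q)^{1/q}\tau^\kappa+\tfrac56\omega\,n^\kappa\le(1+2\rho^q)^{1/q}t^\kappa .
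\]
Since $n\le\tau$ and $0.65\le1.2\omega$,
\[
Z^-\le0.65\,\tau^\kappa+1.2\omega\,n^\kappa
\le\frac{0.65+1.2\omega}{2}(\tau^\kappa+n^\kappa)
\le\frac{\omega(0.65+1.2\omega)}{2}\,t^\kappa\le\rho\,t^\kappa .
\]
So \eqref{eq:goal} holds during this stage. At its end $n=\tau$, and we also have
\[
Z^+\le\big(\omega+\tfrac56\omega\big)\tau^\kappa=\tfrac{11}{12}\omega^2(2\tau)^\kappa\le\rho\,(2\tau)^\kappa .
\]

\emph{Neutral stage.} Here $t=2\tau+n$ with $n\ge0$. By \eqref{eq:holder},
\[
\max\{Z^+,Z^-\}\le\rho\,(2\tau)^\kappa+n^\kappa\le(1+\rho^q)^{1/q}t^\kappa ,
\]
so \eqref{eq:goal} holds here as well.

\emph{The next epoch.} Suppose the epoch ends after $t=2\tau+n$ moves. The new values of $U^\pm$ are at most the final values of $Z^\pm$, so the last display gives the first part of \eqref{eq:invariant}. Each child adds only one of its two weights to $U^++U^-$. Hence the new sum is at most
\[
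(1.3+1.2\omega)\tau^\kappa+n^\kappa\le1.271\,(2\tau)^\kappa+n^\kappa\le1.271\,\omega\,t^\kappa\le1.3\,t^\kappa .
\]
This restores \eqref{eq:invariant} and completes the proof.
\end{proof}

\subsection{The Rounding Rule}\label{sec:round}

The next lemma is the main step in all of our upper bounds.

\begin{lemma}\label{lem:round}
Let $q\ge64$. Suppose $\calH$ has an $r$-partition with $N$ types, and
\begin{equation}\label{eq:condition}
N r^{q+2}\le(T/8)^{(1-a)/3}.
\end{equation}
Put $\eps=(rT)^{-1/3}$. There are a grid parameter $M\le T$ and a rounding rule such that, on every input sequence,
\[
1/M\le2\eps,\qquad V_T\le3\eps^2T,\qquad \Bias_T\le12B\eps T.
\]
Given the type of $\x_t$, evaluating $\phi_t$ at a point and updating the rule each take $O(\log T)$ time.
\end{lemma}

\paragraph{Algorithm.}
Let $m$ be the largest power of two not exceeding $\eps^2T=(T/r^2)^{1/3}$. It exists because \eqref{eq:condition} implies $r^2\le T$. Set $M=mr$ and $L=\lceil rT/m\rceil$. Cell $c\in[m]$ is the interval $[\frac{c-1}m,\frac cm)$, with the point $1$ added to cell $m$. Its endpoints are denoted by $\pt(c,+)=\frac{c-1}m$ and $\pt(c,-)=\frac cm$. We identify the signs $\pm$ with $\pm1$.

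Each type $i$ has its own copy of the labeler from Lemma~\ref{lem:label}. It also has a \emph{balance} $b(i,c,\sigma)$ for each cell $c$ and sign $\sigma$, initially zero. Algorithm~\ref{alg:round} describes one round.

\begin{algorithm}[H]
\caption{\textsc{Rounding with Cancellation Within Types}}\label{alg:round}
\begin{algorithmic}[1]
\State \textbf{Input:} a context of type $i$ and a proposal $e\in\calP$ in cell $c$
\If{some pair $(c',\sigma)$ has $b(i,c',\sigma)\ge1$ and $\sigma\cdot(c'-c)>0$}
\State choose such a pair, preferring $\sigma=+$ and then the farthest $c'$
\State output $p=\pt(c',\sigma)$ and subtract $|e-p|$ from $b(i,c',\sigma)$ \Comment{repay}
\Else
\State play the move $c$ against the labeler of type $i$, and receive a label $\sigma$
\If{$\sigma\ne0$}
\State output $p=\pt(c,\sigma)$ and add $|e-p|$ to $b(i,c,\sigma)$ \Comment{borrow}
\Else
\State output $p=e$ \Comment{pass}
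\EndIf
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We have $(T/8)^{1/3}r^{-2/3}<m\le T^{1/3}r^{-2/3}$. Together with \eqref{eq:condition}, this gives $M\le T$ and
\begin{equation}\label{eq:params}
\frac1{mr}\le2\eps,\qquad m^2\le\eps T,\qquad Nr^{q+1}\le m^{1-a},\qquad L\le\frac{2rT}m .
\end{equation}

\emph{Number of values.} Repaying and borrowing output multiples of $1/m$. A pass occurs only in a cell that has already received $L$ proposals. Over all types together, there are at most $T/L\le m/r$ such cells. Each contains fewer than $r$ other points of $\calP$. Hence $V_T\le(m+1)+m\le3\eps^2T$.

\emph{Total movement.} A balance decreases only when it is at least $1$, and then by at most $1$. So balances stay nonnegative, and the total repaid is at most the total borrowed. A round borrows at most $1/m$, and a pass has $e_t=p_t$. Therefore
\begin{equation}\label{eq:movement}
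\sum_{t=1}^T|e_t-p_t|\le 2T/m .
\end{equation}

\emph{Final balances.} Fix a type $i$ and a cell $c$. Consider the last round in which the labeler of type $i$ receives a move to the left of $c$, or time zero if there is no such round. At that time $b(i,c,+)<1$, since otherwise the rule would have repaid. Afterwards this balance grows only through moves at $c$ that this labeler labels $+$. Each adds at most $1/m$, and each such label is alive at the end. The same argument applies to $b(i,c,-)$ with the directions reversed.

Let $t_i$ be the number of moves received by the labeler of type $i$, so that $\sum_it_i\le T$. By Lemma~\ref{lem:label} and concavity of $t\mapsto t^\kappa$, the final balances satisfy
\[
\sum_{i,c,\sigma}b(i,c,\sigma)\le2Nm+\frac2m(m^aL)^{1/q}\sum_it_i^\kappa\le2Nm+\frac2m(m^aLN)^{1/q}T^\kappa .
\]
By \eqref{eq:params}, we have $N\le m$ and $m^aLN\le2T/r^q$. Hence
\begin{equation}\label{eq:balances}
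\sum_{i,c,\sigma}b(i,c,\sigma)\le2m^2+\frac{3T}{mr}.
\end{equation}

\emph{Bias.} When the rule borrows, $\sigma(e-p)\ge0$. When it repays, $\sigma(e-p)\le0$. In both cases the balance changes by exactly $\sigma(e-p)$. So the sum of $e_t-p_t$ over the rounds that update $b(i,c,\sigma)$ equals $\sigma$ times its final value. All of these rounds have type $i$ and output $\pt(c,\sigma)$.

On each type, a function $h\in\calH$ is within $B/r$ of a constant in $[-B,B]$. Replacing $h$ by these constants gives, for every $p$,
\[
\Big|\sum_{t:\,p_t=p}h(\x_t)(e_t-p)\Big|
\le\frac Br\sum_{t:\,p_t=p}|e_t-p|+B\sum_{i,c,\sigma:\ \pt(c,\sigma)=p}b(i,c,\sigma).
\]
The right side does not depend on $h$. Summing over $p$ and using \eqref{eq:params}--\eqref{eq:balances}, we obtain
\[
\Bias_T\le B\Big(\frac{5T}{mr}+2m^2\Big)\le12B\eps T .
\]

\emph{Running time.} For each type and sign, keep the cells with balance at least $1$ in a balanced search tree. The test for repayment needs only the extreme elements of two trees. A round therefore takes $O(\log T)$ time. To evaluate $\phi_t(e)$, run the round on $e$ and undo its changes.
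\end{proof}

We now choose the parameters for a class of context dimension $d$.

\begin{claim}\label{clm:params}
If $\calH$ has context dimension $d$ at scale $A$ and $T\ge8$, then \eqref{eq:condition} can be satisfied with $\eps\le1.3\,A^{1/3}T^{-1/3-\gamma_d}$.
\end{claim}

\begin{proof}
Take $q=64+20\ln d$, so that $a=3e^{-3.2}/d\le1/(8d)$. Since $d+q+2\le67d$,
\[
\frac{d+q+2}{1-a}\le(d+q+2)\Big(1+\frac1{7d}\Big)\le d+q+12=\frac1{9\gamma_d}.
\]
Let $Q=(T/8)^{3\gamma_d}$ and $r=\max\{1,\lfloor Q/A\rfloor\}$. If $r=1$, a single type forms an $r$-partition, and \eqref{eq:condition} holds because $T\ge8$. Otherwise $Ar\le Q$, so $Nr^{q+2}\le Q^{d+q+2}\le(T/8)^{(1-a)/3}$. In both cases $r\ge Q/(2A)$. Hence $\eps\le2^{1/3}8^{\gamma_d}A^{1/3}T^{-1/3-\gamma_d}$, and $2^{1/3}8^{\gamma_d}\le1.3$.
\end{proof}

Since the error never exceeds $B$, our upper bounds are trivial for $T<8$. We assume $T\ge8$ when proving them.

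\subsection{Finitely Many Groups}\label{sec:finite}

Our auditor is the linearized $\mathtt{OLPO}$ algorithm of \citet{ghuge2025}, with a separate step size for each coordinate. We use two standard regret bounds.
\begin{itemize}\setlength{\itemsep}{0pt}
\item Consider online gradient ascent on $[-1,1]$ with affine rewards whose slopes lie in $[-B,B]$. With step size $1/(B\sqrt j)$ at the $j$th update, its regret after any number $n$ of updates is at most $3B\sqrt n$ \citep{zinkevich2003}.
\item Multiplicative weights over $k$ experts with rewards in $[-B,B]$ has regret at most $B\sqrt{2T\ln k}$ \citep[Theorem~2.2]{cesa2006}.
\end{itemize}

\begin{lemma}\label{lem:auditor}
A finite class $\calH$ has an auditor with range $B$ and $R_T\le3B\sqrt{V_TT}+B\sqrt{2T\ln|\calH|}$ on every input sequence. Evaluating $g_t$ at a point and updating the auditor each take $O(|\calH|+\log T)$ time.
\end{lemma}

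\begin{proof}
For each $h\in\calH$ and $p\in\calP$, maintain $\theta_t^h(p)\in[-1,1]$ by gradient ascent from $0$. Update it only when $p_t=p$, with reward $\theta\mapsto\theta\,h(\x_t)z_t$. Let $n_p=|\{t:p_t=p\}|$. For every $h$,
\[
\sum_t\theta_t^h(p_t)h(\x_t)z_t\ge\sum_p\Big|\sum_{t:\,p_t=p}h(\x_t)z_t\Big|-3B\sum_p\sqrt{n_p},
\]
and $\sum_p\sqrt{n_p}\le\sqrt{V_TT}$ by Cauchy--Schwarz. Run multiplicative weights over $\calH$, giving expert $h$ the reward $\theta_t^h(p_t)h(\x_t)z_t$. If $\nu_t$ is its distribution, play $g_t(p)=\sum_h\nu_t(h)\theta_t^h(p)h(\x_t)$. Adding the two regrets gives the bound. Only coordinates $p$ that have been used are stored, which gives the running time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Whenever \eqref{eq:condition} holds, Theorem~\ref{thm:reduction} with Lemmas~\ref{lem:round} and~\ref{lem:auditor} gives
\begin{equation}\label{eq:finite}
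\E[K(\pi_T,\calH)]\le(2+3\sqrt3+12)B\eps+B\sqrt{2\ln|\calH|/T}\le20B\eps+B\sqrt{2\ln|\calH|/T}.
\end{equation}
Claim~\ref{clm:params} now gives the error bound. Each round makes $O(\log T)$ evaluations of $g_t\circ\phi_t$, and each takes $O(|\calH|+\log T)$ time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:atoms}]
The level sets of $(h(\x))_{h\in\calH}$ form an $r$-partition for every $r$. Take $q=64+20\ln(1/\eta)$, so that $a\le\eta/8$, and take $r=\lfloor T^{\eta/(2q+4)}\rfloor$. Then $Nr^{q+2}\le T^{1/3-\eta/2}$, so \eqref{eq:condition} holds once $T$ is large in terms of $\eta$. Apply \eqref{eq:finite} with $\eps=O(T^{-1/3-\eta/(6q+12)})$.
\end{proof}

\subsection{Infinitely Many Groups}\label{sec:infinite}

The rounding rule does not need $\calH$ to be finite, so only the auditor has to change. We build it by the standard chaining method, used in online prediction by \citet{cesa1999}.

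\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Let $\beta_j=2^{-j}B$, and let $J\ge0$ be the least index with $\beta_J\le\beta$. For $1\le j\le J$ and $f\in\calH_{\beta_j}$, choose $f'\in\calH_{\beta_{j-1}}$ within distance $\beta_{j-1}$ of $f$. Let $\mathcal F_j$ be the set of differences $f-f'$, and let $\mathcal F_0=\calH_{\beta_0}$. Then $\mathcal F_j$ has at most $|\calH_{\beta_j}|$ functions, each bounded by $2\beta_j$. Every $h\in\calH$ is the sum of one function from each $\mathcal F_j$ and a remainder bounded by $\beta$.

Run the auditor of Lemma~\ref{lem:auditor} for each $\mathcal F_j$, with $2\beta_j$ in place of $B$, and add their outputs. The sum has range $4B$. The expression $\sum_p|\sum_{t:p_t=p}h(\x_t)z_t|$ is subadditive in $h$, so
\begin{align*}
R_T&\le\beta T+\sum_{j=0}^J2\beta_j\Big(3\sqrt{V_TT}+\sqrt{2T\ln|\calH_{\beta_j}|}\Big)\\
&\le\beta T+12B\sqrt{V_TT}+4\sqrt{2T}\int_{\beta/4}^B\sqrt{\ln|\calH_u|}\,du .
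\end{align*}
The last step uses $|\calH_u|\ge|\calH_{\beta_j}|$ for $u\in[\beta_j/2,\beta_j]$, and $\beta_J>\beta/2$. Under \eqref{eq:condition}, Theorem~\ref{thm:reduction} and Lemma~\ref{lem:round} give
\begin{equation}\label{eq:chain}
\E[K(\pi_T,\calH)]\le O(B\eps)+\beta+\frac{6}{\sqrt T}\int_{\beta/4}^B\sqrt{\ln|\calH_u|}\,du .
\end{equation}
Claim~\ref{clm:params} completes the proof.
\end{proof}

\paragraph{Application 1: Linear functions and polynomials.}
The error $K(\pi_T,h)$ is a seminorm in $h$. So the class in Corollary~\ref{cor:linear} has the same error as the $d$ functions $\x\mapsto Bx_i$, and the corollary follows from Theorem~\ref{thm:main}. Now consider polynomials on $[0,1]^d$ of degree at most $k$ whose coefficients have $\ell_1$ norm at most $B$. It suffices to treat $B$ times each monomial. There are at most $(d+1)^k$ such functions, and each is $kB$-Lipschitz. Theorem~\ref{thm:main} gives error at most
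\[
26Bk^{1/3}T^{-1/3-\gamma_d}+B\sqrt{2k\ln(d+1)/T}.
\]
The exponent of $T$ does not depend on the degree.

\paragraph{Application 2: Lipschitz convex functions.}
Fix $d$, $B$ and a Lipschitz constant, and let $\calH$ consist of the convex functions on $[0,1]^d$ that obey these bounds. Then $\ln|\calH_u|=O(u^{-d/2})$ \citep{bronshtein1976}. For $d\le5$, Theorem~\ref{thm:infinite} with $\beta=BT^{-2/5}$ gives error $O(T^{-1/3-\gamma_d})$. The bound of \citet{ghuge2025} for this class is $\widetilde O(T^{-1/3}+T^{-2/(d+4)})$.

\paragraph{Application 3: Classes of subcubic entropy.}
Let $\calH$ be any fixed class with $\ln|\calH_u|=o(u^{-3})$ as $u\to0$. We assume nothing about its context dimension. Fix $r$. A $2r$-partition for the finite class $\calH_{B/(2r)}$ is an $r$-partition for $\calH$, so \eqref{eq:condition} holds with $q=64$ for all large $T$. Taking $\beta=B\eps$ in \eqref{eq:chain} gives error $O(Br^{-1/3}T^{-1/3})+o(T^{-1/3})$. Since $r$ is arbitrary, the optimal error for $\calH$ is $o(T^{-1/3})$.

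\section{Oracle-Efficient Online Multicalibration}

Algorithm~\ref{alg:round} uses $\calH$ only through the type of the context. For Lipschitz groups, for example, finding the type means rounding the coordinates of $\x_t$. It remains to build an auditor from the following oracle.

\begin{definition}[Online Agnostic Learner]\label{def:oal}
An online agnostic learner with constant $C$ is a deterministic algorithm that repeatedly sees $\x_s\in\calX$, outputs $o_s\in[-B,B]$, and receives $z_s\in[-1,1]$. For every sequence and every $n\le T$, it guarantees
$\sum_{s\le n}o_sz_s\ge\sup_{h\in\calH}\sum_{s\le n}h(\x_s)z_s-CB\sqrt n$.
Its output can be queried without updating it.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Following \citet{hu2025}, keep two copies of the learner for each $p\in\calP$, and update them only when $p_t=p$. One receives $z_t$ and the other receives $-z_t$. Let $o_t^+(p)$ and $o_t^-(p)$ be their outputs on $\x_t$, and play
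\[
g_t(p)=\frac{1+\theta_t(p)}2\,o_t^+(p)-\frac{1-\theta_t(p)}2\,o_t^-(p)\in[-B,B].
\]
Here $\theta_t(p)\in[-1,1]$ is maintained by gradient ascent on the rounds with $p_t=p$. Its reward $g_t(p)z_t$ is affine in $\theta_t(p)$ with slope in $[-B,B]$. Comparing with $\theta=1$ and with $\theta=-1$ gives
\[
\sum_{t:\,p_t=p}g_t(p)z_t\ge\sup_{h\in\calH}\Big|\sum_{t:\,p_t=p}h(\x_t)z_t\Big|-(C+3)B\sqrt{n_p}.
\]
Hence $R_T^{\mathrm{swap}}\le(C+3)B\sqrt{V_TT}$. Theorem~\ref{thm:reduction} and Lemma~\ref{lem:round} give $\E[K^{\mathrm{swap}}(\pi_T,\calH)]=O(CB\eps)$, and Claim~\ref{clm:params} bounds $\eps$. Each of the $O(\log T)$ evaluations of $g_t\circ\phi_t$ in a round takes two oracle calls and $O(\log T)$ further time.
\end{proof}

\section{A Lower Bound for Lipschitz Groups}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. Let $j\ge1$ be the least integer with $2^{j(3d^2+2d)}\ge T$, and put
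\[
s=4^j,\qquad w=2^{jd},\qquad n=w^d .
\]
Then $s^d=w^2$ and $T\le w^2n^3\le2^{3d^2+2d}\,T$.

\medskip\noindent{\bf Contexts and Labels.}
Let $\mathcal U=\{0,\dots,s-1\}^d$ and $\mathcal V=\{0,\dots,w-1\}^d$, so that $|\mathcal U|=w^2$ and $|\mathcal V|=n$. The contexts are
\[
\x^{u,v}=\frac us+\frac v{2sw}\in[0,1]^d,\qquad(u,v)\in\mathcal U\times\mathcal V .
\]
The adversary cycles through them, so each appears at most $n^2$ times. Write $\x_t=\x^{u_t,v_t}$. Fix a bijection $k:\mathcal V\to\{0,\dots,n-1\}$, and let $\mu(v)=\frac14+\frac{k(v)}{2n}$. The labels are $y_t=\mu(v_t)+\xi_t/4$, where the $\xi_t$ are independent uniform signs.

\medskip\noindent{\bf Groups.}
The \emph{coarse} groups are $\x^{u,v}\mapsto\chi(u)/(4s)$, where $\chi$ ranges over a four-wise independent family of uniform signs on $\mathcal U$. Such a family of size $w^8$ is obtained by taking one bit of each polynomial of degree at most $3$ over the field with $w^2$ elements. The \emph{fine} groups are $\x^{u,v}\mapsto\psi(v)/(4sw)$, where $\psi$ ranges over the $n$ Walsh functions, that is, the $\pm1$ parities of subsets of the binary digits of $k(v)$.

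Contexts with different $u$ are at distance at least $1/(2s)$, and any two contexts are at distance at least $1/(2sw)$. So all groups are $1$-Lipschitz on the contexts. Extend them to $1$-Lipschitz functions on $[0,1]^d$ and clip them to $[-1,1]$. The resulting class $\calH$ has size at most $w^8+n=O_d(T^2)$.

\medskip\noindent{\bf Analysis.}
Write $K=K(\pi_T,\calH)$, and define
\[
\Delta=\sum_{t=1}^T|\mu(v_t)-p_t|\qquad\text{and}\qquad S_{p,u}=\sum_{t:\,p_t=p,\ u_t=u}(y_t-p).
\]
We use two lemmas, both proved in Appendix~\ref{app:lower}. The first is the Walsh argument of \citet{collina2026a}. The second plays the role of their bound on adaptively bucketed noise. We prove it by a fourth-moment calculation.

\begin{lemma}\label{lem:honest}
Every learner has $\E[\Delta]\le4sw(1+\log_2n)\,T\,\E[K]$.
\end{lemma}

\begin{lemma}\label{lem:noise}
If $\E[\Delta]\le T/(96n)$, then $\E\big[\sum_{p,u}|S_{p,u}|\big]\ge T/(30n)$.
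\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We claim that
\begin{equation}\label{eq:lower}
\E[K]\ge\frac1{384\,swn\,(1+\log_2n)} .
\end{equation}
If $\E[\Delta]>T/(96n)$, this follows from Lemma~\ref{lem:honest}. Otherwise, fix a transcript and a value $p$. For a random $\chi$ from the family, let $F=\sum_u\chi(u)S_{p,u}$. Four-wise independence gives $\E_\chi F^2=\sum_uS_{p,u}^2$ and $\E_\chi F^4\le3(\E_\chi F^2)^2$. H\"older's inequality gives $\E_\chi F^2\le(\E_\chi|F|)^{2/3}(\E_\chi F^4)^{1/3}$. Therefore
\[
\E_\chi|F|\ge\frac1{\sqrt3}\Big(\sum_uS_{p,u}^2\Big)^{1/2}\ge\frac1{\sqrt3\,w}\sum_u|S_{p,u}| .
\]
Since $K$ is at least the average error of the coarse groups, summing over $p$ gives $4sTK\ge\frac1{\sqrt3w}\sum_{p,u}|S_{p,u}|$. Lemma~\ref{lem:noise} then yields $\E[K]\ge1/(120\sqrt3\,swn)$, which implies \eqref{eq:lower}.

Finally, $\log n=O_d(\log T)$ and
\[
swn=2^{j(d^2+d+2)}=O_d\big(T^{(d^2+d+2)/(3d^2+2d)}\big)=O_d\big(T^{1/3+\bar\gamma_d}\big).\qedhere
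\]
\end{proof}

\paragraph{Remaining questions.}
Our bounds agree to first order in $1/d$, but they do not determine the exponent for any fixed $d$. We have not optimized the numerical constants, and $\gamma_d$ is small even for $d=1$. The class in Theorem~\ref{thm:lower} grows with $T$, so that theorem gives optimality in terms of context dimension only. It does not show that $1/(9|\calH|)$ is the best gain in terms of cardinality.

\appendix
\section{Missing Proof from Section~\ref{sec:reduction}}\label{app:halfspace}

\begin{proof}[Proof of Lemma~\ref{lem:halfspace}]
If $f(0)\le0$, put all mass on $0$. Otherwise, if $f(1)\ge0$, put all mass on $1$. In both cases $f(e)(y-e)\le0$. In the remaining case, binary search finds adjacent grid points $e'<e''$ with $f(e')>0\ge f(e'')$. Choose $\alpha\in[0,1]$ with $\alpha f(e')+(1-\alpha)f(e'')=0$. Put mass $\alpha$ on $e'$ and mass $1-\alpha$ on $e''$. For every $y$, the expectation equals $\alpha f(e')(e''-e')\le G/M$.
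\end{proof}

\section{Missing Proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:honest}]
For $p\in[0,1]$, let $f_p(v)=1$ if $\mu(v)>p$, and let $f_p(v)=-1$ otherwise. This is a threshold function of $k(v)$. Expand it as $f_p=\sum_\psi\hat f_p(\psi)\psi$, where $\hat f_p(\psi)=\frac1n\sum_vf_p(v)\psi(v)$.

Number the binary digits starting from the most significant one. For $1\le l\le\log_2n$, there are $2^{l-1}$ Walsh functions whose last relevant digit is digit $l$. Fixing the first $l-1$ digits splits $\{0,\dots,n-1\}$ into $2^{l-1}$ equal intervals. Each of these Walsh functions sums to zero on every interval, and $f_p$ is constant on all but at most one interval. So $|\hat f_p(\psi)|\le2^{-(l-1)}$. Including the constant function, we get $\sum_\psi\sup_p|\hat f_p(\psi)|\le1+\log_2n$. Hence
\[
\sum_tf_{p_t}(v_t)(y_t-p_t)=\sum_\psi\sum_p\hat f_p(\psi)\sum_{t:\,p_t=p}\psi(v_t)(y_t-p)\le(1+\log_2n)\cdot4sw\,TK .
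\]
Since $\xi_t$ is independent of $p_t$, the left side has expectation $\E[\Delta]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Call $(p_t,u_t)$ the \emph{bucket} of round $t$. A round is \emph{early} if fewer than $n^2$ previous rounds have the same bucket, and \emph{late} otherwise. The bucket of round $t$, and whether the round is early, are determined before $\xi_t$ is revealed. For a bucket $b$, let $X_b$ and $Y_b$ be the sums of $\xi_t$ over its early and late rounds, respectively. Then
\begin{equation}\label{eq:split}
\sum_{p,u}|S_{p,u}|\ge\frac14\sum_b|X_b|-\frac14\sum_b|Y_b|-\Delta .
\end{equation}

\emph{Late rounds.} The means $\mu(v)$ are spaced $1/(2n)$ apart. So within a bucket, all rounds with $|\mu(v_t)-p_t|<1/(4n)$ have the same context, and there are at most $n^2$ of them. It follows that the number of late rounds is at most the number of rounds with $|\mu(v_t)-p_t|\ge1/(4n)$. This is at most $4n\Delta$, whose expectation is at most $T/24$.

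Each late round increases $\sum_bY_b^2$ by $1$ in conditional expectation, so $\E\sum_bY_b^2\le T/24$. At most $T/n^2$ buckets contain a late round. By Cauchy--Schwarz and Jensen's inequality,
\[
\E\sum_b|Y_b|\le\sqrt{\frac T{n^2}\cdot\frac T{24}}\le0.21\,\frac Tn .
\]

\emph{Early rounds.} Let $Q\ge23T/24$ be the expected number of early rounds, and let $N_b\le n^2$ count the early rounds of bucket $b$. Consider an early round whose bucket currently has sum $X$ and count $N'$. In conditional expectation, this round increases
\[
\sum_bX_b^2\ \text{ by }1,\qquad\sum_bX_b^4\ \text{ by }6X^2+1,\qquad\sum_bN_bX_b^2\ \text{ by }X^2+N'+1 .
\]
Therefore $\E\sum_bX_b^2=Q$ and $\E\sum_bX_b^4\le6\,\E\sum_bN_bX_b^2\le6n^2Q$. H\"older's inequality gives $Q\le(\E\sum_b|X_b|)^{2/3}(6n^2Q)^{1/3}$, and so
\[
\E\sum_b|X_b|\ge\frac Q{\sqrt6\,n}\ge0.39\,\frac Tn .
\]
Substituting both estimates into \eqref{eq:split} gives
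\[
\E\sum_{p,u}|S_{p,u}|\ge\Big(\frac{0.39-0.21}4-\frac1{96}\Big)\frac Tn\ge\frac T{30n}.\qedhere
\]
\end{proof}

\end{document}
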